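# A SHARP THRESHOLD FOR THE RATE OF CONVERGENCE OF THE INSTRUMENTAL WEIGHTED VARIABLES

Claude

*Autonomous unpublished manuscript*

Running head: Rate of the instrumental weighted variables

**Abstract.** Víšek (2009a) proved consistency of the Instrumental Weighted Variables. We determine when his conditions, together with a lower bound on the first-stage $R^2$, can give a rate of convergence. The errors have a smooth symmetric unimodal density, and the weight function discards a fraction $1-\alpha>0$ of the residuals. There is an explicit threshold for $R^2$, equal to $0.9977$ for normal errors and $\alpha=1/2$. At or above it, an explicit weight function makes all consistent solutions $\sqrt n$-consistent. Below it, every such weight function admits models that satisfy all of Víšek's conditions and in which solutions, exact or approximate, converge more slowly than a prescribed sequence. The classical Instrumental Variables are $\sqrt n$-consistent in the same models.

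*Key words and phrases:* Robustness, instrumental variables, trimming, strength of instruments, arbitrarily slow convergence.

## INTRODUCTION OF THE FRAMEWORK

Let $(X_i,Z_i,e_i)$ be independent copies of $(X,Z,e)\in \mathbb R^p\times \mathbb R^p\times \mathbb R$. Consider the regression $Y_i=X_i'\beta^0+e_i$ with instruments $Z_i$. By equivariance we take $\beta^0=0$. A prime denotes transposition, a dot denotes a derivative, and $x^-=\max(-x,0)$.

Put $r_i(\beta)=Y_i-X_i'\beta$ and $F_\beta(r)=P(|e-X'\beta|<r)$. Write $F=F_0$, and let $F^{(n)}_\beta$ be the empirical version of $F_\beta$. For a weight function $w$ define

$$\psi_\beta(r)=r\,w(F_\beta(|r|)),\qquad \psi=\psi_0,\qquad \Psi(\beta)=E[Z\psi_\beta(e-X'\beta)],$$

$$NE_n(\beta)=\sum_{i=1}^n w\big(F^{(n)}_\beta(|r_i(\beta)|)\big)Z_i\,r_i(\beta).$$

**Definition 1** *The Instrumental Weighted Variables (IWV) are the solutions of $NE_n(\beta)=0$. A sequence of random vectors $\hat\beta_n$ is an approximate solution if $NE_n(\hat\beta_n)=o_P(\sqrt n)$.*

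We treat both notions because $NE_n$ is discontinuous, so an exact root is not guaranteed; compare Pakes and Pollard (1989). The conditions of Víšek (2009a) are as follows.

**C1** *The law of $(X,e)$ is absolutely continuous, with a finite positive definite matrix of second moments. The conditional density of $e$ given $X$ is bounded by a constant $U_e$.*

**C2** *The function $w:[0,1]\to[0,1]$ is nonincreasing and Lipschitz with constant $L$, and $w(0)=1$.*

**C3** *$Z$ is independent of $e$, and the law of $(X,Z)$ is absolutely continuous. The matrices $EZZ'$ and $E[w(F(|e|))ZX']$ are finite and positive definite, and $E(\|Z\|\|X\|)^q<\infty$ for some $q>1$. For some $a>0$, $u\in(0,1)$ and $\lambda>0$,*

$$a\,(u-\gamma_{\lambda,a})\,w(u)>\tau_\lambda,\tag{1}$$

*where $\gamma_{\lambda,a}=\sup_{\|\beta\|=\lambda}P(\beta'ZX'\beta<a)$ and $\tau_\lambda=\sup_{\|\beta\|\le\lambda}E(\beta'ZX'\beta)^-$.*

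**C4** *$\beta'\Psi(\beta)=0$ only for $\beta=0$.*

Throughout the paper we also assume the following.

**E** *The error has finite variance and a positive even density $f$. The derivative $\dot f$ is bounded and continuous, and it is negative on $(0,\infty)$.*

Fix $\alpha\in(0,1)$ and put $c=F^{-1}(\alpha)$. Let $\mathcal W_\alpha$ be the set of weight functions that satisfy C2 and vanish on $[\alpha,1]$. For these weights, $\psi$ is odd, Lipschitz and zero outside $[-c,c]$.

**Definition 2** *The strength of the instruments is the number $\rho\ge0$ given by*

$$\rho^2=\min_{x\ne0}\max_{z\ne0}\frac{\{E(X'x)(Z'z)\}^2}{E(X'x)^2\,E(Z'z)^2}.$$

Thus $\rho^2$ is the smallest uncentred first-stage $R^2$ among linear combinations of the regressors.

## RECALLING WHAT IS KNOWN ABOUT THE RATE

Theorem 1 of Víšek (2009a) says that under C1–C4 every sequence of solutions of $NE_n(\beta)=0$ is weakly consistent. Víšek (2009b, 2017) went on to state $\sqrt n$-consistency of all solutions, under further regularity conditions.

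We show that, for $w\in\mathcal W_\alpha$, Conditions C1–C4 imply no rate at all. This remains so with normal errors, a smooth $w$, a Lipschitz conditional error density, and all moments finite. Additional conditions of these kinds therefore cannot support a $\sqrt n$ theorem. In our models, $\sqrt n$-consistency of all solutions could hold only vacuously, with the probability that a solution exists tending to zero. We also find exactly how strong the instruments must be for some $w\in\mathcal W_\alpha$ to guarantee a rate.

The relevant derivative is

$$M=E[\dot\psi(e)ZX'],\tag{2}$$

which differs from the matrix in C3. Rank conditions on such matrices are familiar for instrumental estimators with nonlinear scores, see Chernozhukov and Hansen (2006) and Hansen, McDonald and Newey (2010). A singular derivative is known to produce rates such as $n^{-1/4}$, see Sargan (1983) and Dovonon and Renault (2013).

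Recent work on robust instrumental variables avoids the difficulty. Jiao (2026) studies trimmed two-stage least squares with the errors of both stages independent of the centred instruments. In that case $M=E\dot\psi(e)\cdot EZX'$. Klooster and Zhelonkin (2024) apply robust scores to the reduced-form equations.

The form of our lower bound, one fixed distribution for each prescribed rate, follows Devroye (1983). Optimizing a score against a least favourable model goes back to Huber (1964) and, for scores of bounded support, to Collins (1976).

## WHY TRIMMING CAN HIDE THE INSTRUMENTS

Put

$$K=\frac{2c}{\int_{-c}^{c}dv/f(v)},\qquad \rho_*^2=\rho_*^2(\alpha)=1-\alpha+2cK,\qquad \pi(v)=\begin{cases}K/f(v),&|v|\le c,\\ 1,&|v|>c.\end{cases}$$

Direct integration gives, for every $w\in\mathcal W_\alpha$,

$$E\pi(e)=E\pi^2(e)=\rho_*^2,\qquad E[\dot\psi(e)\pi(e)]=K\int_{-c}^c\dot\psi=0.\tag{3}$$

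Hence the first stage $X=\pi(e)Z$ has strength $\rho_*$, yet it gives $M=0$ for all these weights. For normal errors the values are:

| $\alpha$ | 0.50 | 0.75 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $\rho_*^2$ | 0.9977 | 0.971 | 0.866 | 0.740 | 0.407 |

For $\alpha=1/2$, the coefficient $\pi$ varies only between $0.92$ and $1.17$.

This example is only a motivation. It violates C3, removes just the first derivative of $\Psi$, and says nothing about C4. It does identify the best weight function. For $w\in\mathcal W_\alpha$ we have $E\dot\psi(e)=-\int\psi\dot f>0$, and we put

$$\rho_w^2=\frac{\operatorname{var}\dot\psi(e)}{E\dot\psi^2(e)}.$$

**Lemma 1** *The minimum of $\rho_w$ over $\mathcal W_\alpha$ is $\rho_*$. It is attained only by the function $w_\alpha$ given by*

$$w_\alpha(F(r))=\frac{1}{1-\pi(0)}\int_0^1\{1-\pi(tr)\}\,dt,\qquad 0\le r\le c,$$

*and $w_\alpha=0$ on $[\alpha,1]$.*

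**Proof:** On $[0,c]$, the function $\pi$ is continuously differentiable and strictly increasing, and its average is one. So the displayed expression is continuously differentiable and decreases strictly from $1$ to $0$. Since $F^{-1}$ is Lipschitz on $[0,\alpha]$, we get $w_\alpha\in\mathcal W_\alpha$. By (3) and the Cauchy–Schwarz inequality, every $w\in\mathcal W_\alpha$ satisfies

$$(E\dot\psi)^2=(E[\dot\psi(1-\pi)])^2\le(1-\rho_*^2)\,E\dot\psi^2 .$$

Equality means that $\dot\psi$ is proportional to $1-\pi$ almost everywhere. Together with $w(0)=1$, this is equivalent to $w=w_\alpha$. □

## ROOT-$n$ CONSISTENCY AT AND ABOVE THE THRESHOLD

Write $\Xi_n=\sum_{i=1}^nZ_i\psi(e_i)$.

**Theorem 1** *Let $w\in\mathcal W_\alpha$, let C1, C3 and E hold, and let $\rho\ge\rho_w$. Then $M$ is nonsingular and a consistent approximate solution exists. Every consistent approximate solution satisfies*

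$$\sqrt n\,\hat\beta_n=M^{-1}n^{-1/2}\Xi_n+o_P(1).$$

*In particular, it is $\sqrt n$-consistent and asymptotically normal.*

**Proof:** Take $x$ with $E(X'x)^2=1$. Let $Z'z$ be the linear projection of $X'x$ on $Z$, and put $Q=X'x-Z'z$ and $t=\{E(Z'z)^2\}^{1/2}$. Then $t\ge\rho_w>0$. Independence of $Z$ and $e$ gives

$$z'Mx=t^2E\dot\psi+E[(\dot\psi(e)-E\dot\psi)(Z'z)Q]\ \ge\ t^2E\dot\psi-t\sqrt{(1-t^2)\operatorname{var}\dot\psi}\ \ge\ 0.$$

Equality in the first inequality would make $Q$ a constant multiple of $(\dot\psi(e)-E\dot\psi)Z'z$. On $\{|e|>c\}$ we have $\dot\psi(e)=0$. So $(X,Z)$ would lie in a fixed hyperplane with positive probability, contrary to C3. Thus $Mx\ne0$.

For any $\hat\beta_n=o_P(1)$, Lemma 5 in the Appendix gives

$$NE_n(\hat\beta_n)=\Xi_n-nM\hat\beta_n+o_P(\sqrt n+n\|\hat\beta_n\|).$$

Hence $M^{-1}\Xi_n/n$ is an approximate solution. For an arbitrary consistent approximate solution, the same identity first yields $\hat\beta_n=O_P(n^{-1/2})$ and then the expansion. □

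**Remark 1** If C4 also holds, exact solutions are consistent by Víšek's theorem. Theorem 1 covers them once they are completed by a consistent approximate solution on the event that they do not exist.

## ARBITRARILY SLOW CONVERGENCE BELOW THE THRESHOLD

We need $\Psi$ to be as flat at the origin as we wish, while $\beta'\Psi(\beta)<0$ everywhere else. The model will be a mixture of three kinds of blocks.

- Block A has almost all the probability and gives $\Psi$ the correct sign.
- Copies of block B cancel the contribution of A near the origin, without overshooting.
- Copies of block C carry almost all the variance and so determine $\rho$. They contribute nothing near the origin, and spreading them over many scales keeps their contribution small elsewhere.

**Definition 3** *A block is a law of the form $Z=SU$, $X=DTU$, where $U$, $(S,T)$ and $(D,e)$ are independent. Here $U$ is uniform on the unit sphere of $\mathbb R^p$, the real variables $S,T$ are bounded, $T$ has a density, and $e$ has density $f$. The variable $D$ takes finitely many values $\theta_k\ge0$, with $P(D=\theta_k,\,e\in dv)=q_k(v)\,dv$ for even Lipschitz functions $q_k$.*

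Let $\mathcal O(t)$ be the set of odd Borel functions that are bounded by $t$ and vanish outside $[-t,t]$. For $\varphi\in\mathcal O(t)$, rotational symmetry gives $E[Z\varphi(e-X'\beta)]=-g(\|\beta\|;\varphi)\beta$ in a block, where

$$\begin{aligned}g(s;\varphi)&=-\frac1sE[SU_1\varphi(e-sDTU_1)]\\&=\frac1s\sum_k\int_0^\infty\varphi(r)\,E\big[SU_1\{q_k(r-s\theta_kTU_1)-q_k(r+s\theta_kTU_1)\}\big]dr.\end{aligned}\tag{4}$$

The value $\theta_k=0$ contributes nothing, and

$$|g(s;\varphi)|\le t\,E|S|/s.\tag{5}$$

Let $c<c_1<d$. In blocks A and B take $S=T\ge0$, with $TU$ uniform on the unit ball, and $D\in\{0,1\}$. The subdensities of $e$ on $\{D=1\}$ equal $f(v)$ for $|v|>d$. For $|v|\le d$ they are

$$q_A(v)=f(d)+\kappa_A(d^2-v^2),\qquad q_B(v)=\kappa_Bv^2,\quad \kappa_B=f(d)/d^2 .$$

By E, the ratio $(f(v)-f(d))/(d^2-v^2)$ has a positive infimum on $[0,d)$, and we let $\kappa_A$ be this infimum. Thus $q_A,q_B\le f$. Write

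$$W=TU_1,\qquad I(\varphi)=4EW^2\int_0^\infty r\varphi(r)\,dr.$$

**Lemma 2** *(a) Let $\varphi\in\mathcal O(t)$ be nonnegative on $(0,\infty)$. Then $g_A(s;\varphi)\ge0$ and $g_B(s;\varphi)\ge-\kappa_BI(\varphi)$ for all $s>0$.*

*(b) If $\varphi\in\mathcal O(c_1)$ and $s\le d-c_1$, then $g_A(s;\varphi)=\kappa_AI(\varphi)$ and $g_B(s;\varphi)=-\kappa_BI(\varphi)$.*

*(c) Let $r_0\in(0,c)$ and $\varphi_b(r)=r\,1\{|r|\le r_0(1+b)\}$. Then $\inf_{b>0}g_A(b;\varphi_b)>0$.*

**Proof:** In these blocks the expectation in (4) is $E[|W|\{q(r-s|W|)-q(r+s|W|)\}]$. The function $q_A$ decreases strictly in $|v|$, and $q_B(v)-\kappa_Bv^2$ is nonincreasing in $|v|$. So for $r,y>0$,

$$q_A(r-y)-q_A(r+y)>0,\qquad q_B(r-y)-q_B(r+y)\ge-4\kappa_Bry .$$

If $r+y\le d$, these differences equal $4\kappa_Ary$ and $-4\kappa_Bry$. This proves (a) and (b).

The function in (c) is positive and equals

$$E\big[W(W-e/b)\,1\{|W-e/b|\le r_0(1+1/b),\ D=1\}\big].$$

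By dominated convergence it is continuous, and it tends to $P(D=1)E[W^21\{|W|\le r_0\}]>0$ as $b\to\infty$. By (b), it tends to $\kappa_AI(\varphi_0)>0$ as $b\to0$. □

**Lemma 3** *Let $0\le\rho_0<\rho_*$, and let $d>c$ be sufficiently close to $c$. There are blocks C, indexed by $R>1$ and sharing one law of $(D,e)$, such that:*

*(a) $(ED)^2>\rho_0^2\,ED^2$;*

*(b) as $R\to\infty$, the moments $ES^2$, $EST$ and $ET^2$ tend to $7/3$, and $E(ST)^-\to0$;*

*(c) for each $R$ and $c_1\in(c,d)$ there is $\eta>0$ with $g_C(s;\varphi)=0$ for all $s\le\eta$ and $\varphi\in\mathcal O(c_1)$.*

**Proof:** We approximate $D=\pi(e)$ by a variable whose subdensities are polynomials on $[-d,d]$. We then remove the nonlinear terms of (4) by finitely many moment conditions.

Put $d_1=2d-c$. Let $\chi:\mathbb R\to[0,1]$ be even and Lipschitz, equal to $1$ on $[-d,d]$ and to $0$ outside $[-d_1,d_1]$. For $\varepsilon\in(0,1)$ and $k=0,\dots,N$ put

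$$v_k=d_1\sqrt{k/N},\qquad B_k(v)=\binom Nk\Big(\frac{v^2}{d_1^2}\Big)^k\Big(1-\frac{v^2}{d_1^2}\Big)^{N-k},$$

$$\theta_k=K/f(v_k),\qquad q_k=(1-\varepsilon)f(v_k)\,\chi B_k .$$

By Bernstein's theorem, $\sum_kf(v_k)B_k\to f$ and $\sum_kB_k/f(v_k)\to1/f$ uniformly on $[-d_1,d_1]$. In particular, $\sum_kq_k\le\chi f$ for large $N$. Let $D=\theta_k$ with subdensity $q_k$, let $D=1$ with subdensity $(1-\chi)f$, and let $D=0$ otherwise. Subdensities of coinciding values are added.

Letting $N\to\infty$ and then $\varepsilon\to0$, we obtain

$$ED\to K\int\chi+\int(1-\chi)f,\qquad ED^2\to K^2\int\frac\chi f+\int(1-\chi)f .$$

Both limits tend to $\rho_*^2$ as $d\downarrow c$. So for $d$ near $c$ we can fix $\varepsilon$ and $N\ge2$ such that (a) holds.

Let $T_0$ be uniform on $[1,2]$ and let $\mathcal J=\{3,5,\dots,2N-1\}$. The Gram matrix of the powers of $T_0$ is nonsingular, so there are polynomials $P_j$ with $E[P_j(T_0)T_0^k]=1\{j=k\}$ for $j,k\in\mathcal J$. With probability $1-R^{-3}$ put $S=T=T_0$. With probability $R^{-3}$ put

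$$T=RT_0,\qquad S=-(1-R^{-3})\sum_{j\in\mathcal J}R^{3-j}\,E[T_0^{j+1}]\,P_j(T_0).$$

Then $E[ST^j]=0$ for $j\in\mathcal J$. Since $S$ is bounded uniformly in $R$ and $ET_0^2=7/3$, (b) follows.

Choose $\eta$ so that $\eta D|T|\le d-c_1$ almost surely. For $s\le\eta$, only arguments in $[-d,d]$ occur in (4). There $(1-\chi)f$ vanishes, and each $q_k$ is a polynomial of degree at most $2N$. The difference in (4) is therefore an odd polynomial in $s\theta_kTU_1$. Its terms of degree $j\in\mathcal J$ contribute zero because $E[ST^j]=0$. Its linear terms, summed over $k$, are proportional to $\sum_k\theta_k\dot q_k(r)$. This sum vanishes because $\sum_k\theta_kq_k=(1-\varepsilon)K$ on $[-d,d]$. □

**Lemma 4** *Let $w\in\mathcal W_\alpha$ be positive on $[0,\alpha)$, let $0\le\rho_0<\rho_*$, and let $0<a_n\to0$. There is a law of $(X,Z,e)$ with error density $f$ such that:*

*(a) C1–C4 hold, $\rho>\rho_0$ and $EXe\ne0$; the vectors $X$ and $Z$ have all moments; and the density of $e$ given $X=x$ is Lipschitz, uniformly in $x$;*

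*(b) for $\beta\ne0$, the vector $\Psi(\beta)$ is a negative multiple of $\beta$;*

*(c) for some $c_1>c$,*

$$\sup_{\|\beta\|\le a_n}\ \sup_{\varphi\in\mathcal O(c_1)}\big\|E[Z\varphi(e-X'\beta)]\big\|=O(1/n).$$

**Proof:** We define a family of mixtures, choose its parameters in a fixed order, and then verify the assertions.

Let $\nu=\int(f-q_A)$ be the probability of $D=0$ in block A. We have $\nu\le F(d)-2df(d)$, and this bound tends to $\alpha-2cf(c)$ as $d\downarrow c$. Fix $d$ so that Lemma 3 applies and $\nu<\alpha$. Fix $c<c_0<c_1<d$ and put $b_0=c_1-c_0$.

*Step 1: the mixture.* A copy of a block with scale $\ell$ and coefficient $m$ is the law of $(\ell X,\ell Z,e)$, taken with mass $m/\ell^2$. Add together:

- one copy of A, with scale $1$ and coefficient $1$;
- copies of C with scales $2^j\Lambda_C$ and coefficients $V/J$, for $j=1,\dots,J$;
- copies of B with scales $2^j\Lambda_B$ and coefficients $m_j>0$, for all $j\ge1$.

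Here $\Lambda_B\ge\Lambda_C\ge1$ and $\sum_jm_j=\kappa_A/\kappa_B$. The total mass is $1+\delta$, with $\delta\le(V+\kappa_A/\kappa_B)/\Lambda_C^2$. Divide by $1+\delta$.

Now perturb the mixture. Let $\xi_1,\xi_2$ be uniform on the unit ball, independent of each other and of everything else. Let $\zeta=\pm1$, with $\zeta=1$ having conditional probability $\int_{-\infty}^ef$ given all other variables. Fix a unit vector $x_0$ and $\sigma\in(0,1/2]$. On $\{D=0\}$ replace $X=0$ by $\sigma(\xi_1+\zeta x_0)$. Everywhere, replace $Z$ by $Z+\sigma\xi_2$.

Neither change affects $E[Z\varphi(e-X'\beta)]$ for a fixed $\varphi$. Indeed, $\xi_2$ is centred, and on $\{D=0\}$ the vector $Z$ is centred given $(X,e)$. Hence, with $b=\|\beta\|>0$,

$$-(1+\delta)E[Z\varphi(e-X'\beta)]=\{g_A(b;\varphi)+\Sigma_B+\Sigma_C\}\,\beta,\tag{6}$$

$$\Sigma_B=\sum_{j\ge1}m_j\,g_B(2^j\Lambda_Bb;\varphi),\qquad \Sigma_C=\frac VJ\sum_{j=1}^Jg_C(2^j\Lambda_Cb;\varphi).$$

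*Step 2: the parameters.* Fix $u\in(\nu,\alpha)$ and put $\varepsilon_0=(u-\nu)/3$. For independent $e$ and $W$, the density of $e-bW$ is at most a constant times $1/(1+b)$. So there are $a>0$ and $r_0\in(0,c)$ with

$$P(W^2<2a)\le\varepsilon_0,\qquad \sup_{b\ge0}P\big(|e-bW|\le r_0(1+b)\big)\le\varepsilon_0 .\tag{7}$$

Put $g_0=w(u)\inf_bg_A(b;\varphi_b)$. It is positive by Lemma 2(c).

From now on, moments of $D,S,T$ refer to block C unless stated otherwise. Before the perturbation, $EZZ'$, $EZX'$ and $EXX'$ are multiples of the identity, and

$$\rho^2=\frac{(k_1+V\,ED\,EST)^2}{(k_2+V\,ES^2)(k_3+V\,ED^2\,ET^2)},$$

where $k_1,k_2,k_3$ depend only on blocks A and B. By Lemma 3(a,b), we can choose first $V$ and then $R$ so that this ratio exceeds $\rho_0^2$, $EST>0$, and

$$V\,ED\,E(ST)^-<a\,\varepsilon_0\,w(u).\tag{8}$$

Take $\eta$ from Lemma 3(c). Choose $J$ and $\Lambda_C$ so large that

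$$\frac{2Vc_1E|S|}{J\eta}\le\frac{g_0}3,\qquad\frac{Vc_1E|S|}{\Lambda_Cb_0}\le\frac{g_0}3,\tag{9}$$

and so that the bound on $\delta$ ensures $\delta\le\varepsilon_0$ and $F(c_0)\ge\alpha(1+\delta)$. Put $b_1=\min\{b_0,\ d-c_1,\ \eta/(2^J\Lambda_C)\}$. Choose $\Lambda_B\ge\Lambda_C$ with

$$\frac{\kappa_A(c_0+b_1)}{\kappa_B\Lambda_Bb_1}\le\frac{g_0}3 .\tag{10}$$

Let $n(j)$ be the largest $n$ with $2^j\Lambda_Ba_n>d-c_1$, or $1$ if there is none. It is finite because $a_n\to0$. Take $m_j$ proportional to $2^{-j^2}/n(j)$.

The number $\sigma\le a$ is chosen last. By continuity, $\rho>\rho_0$ for all small $\sigma$.

*Step 3: Conditions C1 and C3.* The decay of $m_j$ gives $X$ and $Z$ all moments. Condition on the copy, on $D$, and on $\zeta$ when $D=0$. Then $X$ has a density and is independent of $e$, and $e$ has one of finitely many bounded Lipschitz densities. Thus $(X,e)$ is absolutely continuous, and the density of $e$ given $X$ is a convex combination of those densities. This gives C1 and the Lipschitz property. Moreover, in the mixture,

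$$EXe=\sigma x_0\,E[\,|e|F(|e|)\,1\{D=0\}]\ne0.$$

In every copy, $e$ has density $f$ and is independent of $Z$. Hence $Z$ and $e$ are independent in the mixture. The term $\sigma\xi_2$ makes $(X,Z)$ absolutely continuous and $EZZ'$ positive definite. Each block contributes to $E[w(F(|e|))ZX']$ a nonnegative multiple of the identity, and the contribution of A is positive.

It remains to check (1), which we do with $\lambda=1$. On the part of A where $D=1$, we have $\beta'ZX'\beta\ge(X'\beta)^2-\sigma$ for unit vectors $\beta$. By (7),

$$\gamma_{1,a}\le\delta+\nu+\varepsilon_0\le u-\varepsilon_0.$$

Also

$$\tau_1\le V\,ED\,E(ST)^-+\sigma(E\|X\|+2E\|Z\|).$$

By (8), inequality (1) holds for small $\sigma$. Fix such a $\sigma$.

*Step 4: the sign of $\Psi$.* In block A we have $\|X\|\le1$. Therefore $F_\beta(c_0+b)\ge F(c_0)/(1+\delta)\ge\alpha$, and so

$$\psi_\beta\in\mathcal O(c_0+b).\tag{11}$$

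Since $q_A\le f$, (7) gives $F_\beta(r_0(1+b))\le\delta+\nu+\varepsilon_0\le u$. Thus $\psi_\beta\ge w(u)\varphi_b$ on $(0,\infty)$. Lemma 2(a), applied to the difference, yields

$$g_A(b;\psi_\beta)\ge g_0,\qquad\text{and also}\qquad I(\psi_\beta)>0.\tag{12}$$

Take $\varphi=\psi_\beta$ in (6). If $b\le b_0$, then $\psi_\beta\in\mathcal O(c_1)$, so only terms with $2^j\Lambda_Cb>\eta$ contribute to $\Sigma_C$. Summing the geometric bounds (5) gives

$$|\Sigma_C|\le\frac{2Vc_1E|S|}{J\eta}.$$

If $b>b_0$, then (5) and (11) give

$$|\Sigma_C|\le\frac{V(c_0+b)E|S|}{\Lambda_Cb}\le\frac{Vc_1E|S|}{\Lambda_Cb_0}.$$

By (9), $|\Sigma_C|\le g_0/3$ in both cases. For $b>b_1$, (5), (10) and (11) give $|\Sigma_B|\le g_0/3$. The factor in braces in (6) is then at least $g_0/3$.

Now let $b\le b_1$, and let $\varphi\in\mathcal O(c_1)$ be arbitrary. Then $\Sigma_C=0$. By Lemma 2(b) and $\sum_jm_j=\kappa_A/\kappa_B$, the factor in braces equals

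$$\sum_{j\ge1}m_j\big[\kappa_BI(\varphi)+g_B(2^j\Lambda_Bb;\varphi)\big].\tag{13}$$

For $\varphi=\psi_\beta$, every bracket is nonnegative by Lemma 2(a). By (5) and (12), the brackets tend to $\kappa_BI(\psi_\beta)>0$ as $j\to\infty$. So (13) is positive. This proves (b), hence C4, and completes (a).

*Step 5: flatness.* The $j$-th bracket in (13) vanishes if $2^j\Lambda_Bb\le d-c_1$. Otherwise, by (5), it is bounded by a constant independent of $j$, $b$ and $\varphi\in\mathcal O(c_1)$. If $b\le a_n\le b_1$, a nonzero bracket therefore requires $n(j)\ge n$. The sum of the corresponding $m_j$ is $O(1/n)$, which proves (c). □

**Theorem 2** *Let $p\ge1$, let $f$ satisfy E, and let $w\in\mathcal W_\alpha$ be positive on $[0,\alpha)$. Let $0\le\rho_0<\rho_*(\alpha)$ and $0<a_n\to0$. There is a law of $(X,Z,e)$, not depending on $n$, with error density $f$ and all the properties in Lemma 4(a), for which the following hold.*

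*(i) A consistent approximate solution exists.*

*(ii) The probability that $NE_n$ has a root in $\{\|\beta\|\le a_n\}$ tends to zero. Every approximate solution satisfies*

$$P(\|\hat\beta_n-\beta^0\|>a_n)\to1 .$$

*(iii) In the same model, (ii) remains true if $w$ is replaced by any fixed nonincreasing function $[0,1]\to[0,1]$ that vanishes on $[\alpha,1]$ and is not zero almost everywhere. This includes hard trimming.*

**Proof:** Take the law from Lemma 4. For any weight function allowed in (iii), Lemma 5(a) and Lemma 4(c) give

$$\sup_{\|\beta\|\le a_n}\|NE_n(\beta)-\Xi_n\|=o_P(\sqrt n).$$

Hence $n^{-1/2}\inf_{\|\beta\|\le a_n}\|NE_n(\beta)\|$ converges in distribution to the norm of a centred normal vector. Its covariance matrix $E\psi^2(e)\,EZZ'$ is nonsingular, so the limit has no atom at zero. This proves (ii) and (iii).

The function $\Psi$ is continuous and $\Psi(0)=0$. By Lemma 4(b), its norm has a positive minimum on every sphere centred at the origin. Let $\hat\beta_n$ be the first point on the ray through $\Xi_n$ at which $\|\Psi\|=\|\Xi_n\|/n$. Put $\hat\beta_n=0$ if $\Xi_n=0$ or if there is no such point. Since $\Xi_n/n=o_P(1)$, the point exists with probability tending to one, and $\hat\beta_n=o_P(1)$. At that point $n\Psi(\hat\beta_n)=-\Xi_n$, so Lemma 5(b) gives (i). □

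**Corollary 1** *Fix $p$, $\alpha\in(0,1)$, a density $f$ satisfying E, and $\rho_0\in(0,1)$. Consider the models with error density $f$ that satisfy C1–C4 and have $\rho\ge\rho_0$.*

*If $\rho_0\ge\rho_*(\alpha)$, then with the weight $w_\alpha$ every consistent approximate solution is $\sqrt n$-consistent in each of these models.*

*If $\rho_0<\rho_*(\alpha)$, then for every $w\in\mathcal W_\alpha$ and every positive sequence $a_n\to0$, assertion (ii) of Theorem 2 holds in one of these models.*

**Proof:** The first part follows from Lemma 1 and Theorem 1. For the second, let $\alpha_1\in(0,\alpha]$ be the first zero of $w$. Since $\mathcal W_{\alpha_1}\subset\mathcal W_\alpha$, Lemma 1 gives $\rho_*(\alpha_1)\ge\rho_*(\alpha)$. Apply Theorem 2 with $\alpha_1$. □

## CONCLUDING REMARKS

The slow convergence is caused by the weighting. In the models of Theorem 2 the matrix $EZX'$ is nonsingular, so the classical Instrumental Variables are $\sqrt n$-consistent. With normal errors and half of the residuals discarded, a first-stage $R^2$ of $0.997$ guarantees no rate for IWV.

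The threshold describes the worst case. In our models the first stage depends on the structural error, and most of the variance of the regressors comes from rare good leverage points. If the first stage is linear, with the errors of both stages independent of centred instruments, $M$ is nonsingular at every positive strength. In general, it is the matrix (2) that should be checked.

Three questions are not addressed here. We do not treat weight functions that are positive on all of $[0,1)$. We do not claim that $\rho_w$ is the exact threshold for an individual weight $w\ne w_\alpha$. Nor do we determine how often $NE_n$ has an exact root.

## APPENDIX

The following expansion uses standard empirical process arguments. Put $\psi_{n,\beta}(r)=r\,w(F_\beta^{(n)}(|r|))$ and $\Psi_n(\beta)=E[Z\psi_{n,\beta}(e-X'\beta)]$, where the expectation is over a copy of $(X,Z,e)$ independent of the sample.

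**Lemma 5** *Assume C1 and E, and let $Z$ be independent of $e$ with $E\|Z\|^2<\infty$. Let $w:[0,1]\to[0,1]$ be nonincreasing and zero on $[\alpha,1]$. Let $c_1>c$ and $\delta_n\to0$.*

*(a) With probability tending to one, $\psi_{n,\beta}\in\mathcal O(c_1)$ for all $\|\beta\|\le\delta_n$. Moreover,*

$$\sup_{\|\beta\|\le\delta_n}\|NE_n(\beta)-\Xi_n-n\Psi_n(\beta)\|=o_P(\sqrt n).$$

*(b) If C2 also holds, $\Psi_n$ may be replaced by $\Psi$ in this expansion, and $\Psi(\beta)=-M\beta+o(\|\beta\|)$.*

**Proof:** Slabs form a Vapnik–Chervonenkis (VC) class. Therefore

$$\Delta_n=\sup_{\beta,r}|F^{(n)}_\beta(r)-F_\beta(r)|=O_P(n^{-1/2});$$

see also Lemma 4 of Víšek (2009a). By C1,

$$\sup_r|F_\beta(r)-F(r)|\le2U_e\|\beta\|\,E\|X\|.\tag{14}$$

Since $F(c_1)>\alpha$, the first assertion follows.

Consider the functions $z_j(v-x'\beta)1\{|v-x'\beta|\in H\}$ of $(x,z,v)$, where $H$ is $[0,t]$ or $[0,t)$ with $t\le c_1$. They form a measurably parametrized VC-subgraph class with square integrable envelope $c_1|z_j|$. Such a class is Donsker. So is the closure of its convex hull under sequential limits that hold both pointwise and in $L^2$ (van der Vaart and Wellner (1996), Sections 2.5, 2.6 and 2.10).

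A nonincreasing function with values in $[0,1]$ that vanishes beyond $c_1$ is a uniform limit of convex combinations of indicators of these intervals. So this Donsker class contains $z_j\psi(v)$. With probability tending to one, it also contains all the functions $z_j\psi_{n,\beta}(v-x'\beta)$ with $\|\beta\|\le\delta_n$.

On $\{\Delta_n\le n^{-1/4}\}$ we have, for these $\beta$,

$$\big|F_\beta^{(n)}(|v-x'\beta|)-F(|v|)\big|\le n^{-1/4}+2U_e\delta_n(E\|X\|+\|x\|).$$

The variable $F(|e|)$ is uniform, so it is almost surely a continuity point of $w$. By dominated convergence, $z_j\psi_{n,\beta}(v-x'\beta)\to z_j\psi(v)$ in $L^2$, uniformly over these $\beta$ and samples. Asymptotic equicontinuity of the empirical process, together with $E[Z\psi(e)]=0$, proves (a).

For (b), let $\mu(x,v)=E(Z\mid X=x,e=v)\,f_{X,e}(x,v)$, where $f_{X,e}$ is the joint density. This function is integrable. Put $h_\beta(r)=\int\mu(x,r+x'\beta)\,dx$, so that $E[Z\varphi(e-X'\beta)]=\int\varphi h_\beta$. Continuity of translations in $L^1$ and dominated convergence give $\|h_\beta-h_0\|_1\to0$ as $\beta\to0$. The function $h_0=f\cdot EZ$ is even. Hence every bounded odd $\varphi$ satisfies

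$$\|E[Z\varphi(e-X'\beta)]\|\le\|\varphi\|_\infty\,\|h_\beta-h_0\|_1 .\tag{15}$$

Apply (15) to $\psi_{n,\beta}-\psi_\beta$, whose supremum norm is at most $c_1L\Delta_n$ with probability tending to one. It follows that $\Psi_n-\Psi=o_P(n^{-1/2})$ uniformly on $\|\beta\|\le\delta_n$.

Next apply (15) to $\psi_\beta-\psi$, whose supremum norm is $O(\|\beta\|)$ by (14). This gives

$$\Psi(\beta)=E\big[Z\{\psi(e-X'\beta)-\psi(e)\}\big]+o(\|\beta\|).$$

The function $\psi$ is Lipschitz and almost surely differentiable at $e$, and $E\|Z\|\|X\|<\infty$. By dominated convergence, the expectation is $-M\beta+o(\|\beta\|)$. □
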